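# Near-Optimal Multi-Robot Speed Controllers for Persistent Tasks with Local Footprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robots that travel on given closed paths and regulate their speeds to keep an accumulating field low. Smith, Schwager and Rus minimized the maximum steady-state field for one robot with a linear program, and left the multi-robot problem open. We treat this problem for periodic position-feedback controllers, taking the worst case over initial conditions. Call a task $\kappa$-local if every robot leaves each point shared by several robots uncovered for an unbroken fraction $\kappa$ of its period. For fixed $\kappa$, $\epsilon$ and team size, we compute in polynomial time a controller within a factor $1+\epsilon$ of optimal. For $\kappa$-local tasks with any team size, in which at most $k$ robots reach each point, we obtain the factor $(1+\epsilon)k/\kappa$. Unless P = NP, none of the three parameters fixed in the first result can be left unbounded, and the second factor is best possible up to a constant when $k\ge6$ and $\kappa\le1/k$.

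## I. Introduction

Consider a team of robots that must clean or observe an environment indefinitely. At each point of interest a field grows at a constant rate, and it is consumed while the point lies in a robot's footprint. Each robot follows its own closed path. The goal is to choose the speeds along these paths so that the long-run peak of the field is as small as possible.

This model is due to Smith, Schwager and Rus [1]. Their main optimality theorem [1, Theorem III.8] gives a linear program (LP) for the best controller of a single robot. For several robots they give an LP that keeps the field bounded, with no guarantee relative to the optimum. They point out that a team has infinitely many relative positions, and leave the optimal controller open, suggesting convex optimization as a possible route [1, Remark IV.6].

Two new difficulties arise when robots share a point. First, its production can be divided among them in different ways, which makes the problem nonconvex. Second, the cost depends on resonances between the periods, even in the worst case over relative positions. We overcome both by covering the set of controllers with polynomially many polytopes, on each of which an LP nearly captures the cost.

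### A. Contributions

All results concern periodic position-feedback controllers, which need no communication. The cost is the worst case over initial conditions. The algorithms assume that the task is $\kappa$-local (Definition II.1).

1. For a fixed number $N$ of robots and fixed $\kappa,\epsilon>0$, we compute a $(1+\epsilon)$-optimal controller in polynomial time (Theorem IV.7). The robots may be heterogeneous, and the numbers of points and path segments are unrestricted. No lower bound on the stability margin is assumed.
2. For arbitrary $N$, with at most $k$ robots covering each point, bisection over one small LP gives the factor $(1+\epsilon)k/\kappa$ (Theorem III.2).
3. We show that these restrictions are needed unless P = NP (Theorem V.1). For two robots, exact optimization is NP-hard even with $\kappa=1/2$, and no constant factor is achievable if $\kappa$ is unrestricted. For arbitrary $N$, the factor $k/(8\kappa)$ is NP-hard when $k\ge6$ and $\kappa\le1/k$.

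The exponent of the running time in the first result grows quickly with $N$, $1/\kappa$ and $1/\epsilon$, so that result is mainly of theoretical interest.

### B. Related Work

The closest work is [1], from which we take the model, the normalized variables, the stability condition and the single-robot cost formula. Later work on closed paths treats collision avoidance [2], minimum patrol periods [3], coverage times [4], and energy-limited sensing by one robot [5]. Gradient methods for an average cost appear in [6]. The minimax approach of [7] uses a different uncertainty model and assigns each target to only one agent. Approximation algorithms are known for min-max latency patrolling [8], [9], where routes are chosen and a visit clears a site instantly. We know of no earlier approximation guarantee or hardness result for the multi-robot problem of [1].

Several of our tools come from other areas. Supply functions and their linear lower bounds are standard in real-time scheduling [10], [11], and the upper bound in Lemma II.3 is the backlog bound of network calculus [12]. One-sided Diophantine approximation has been linked to periodic scheduling in [13]. We handle resonances with Håstad's transference theorem [14] and Lenstra's algorithm [15]. The rounding in the Appendix follows the sign-preserving idea of Frank and Tardos [16].

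Section II states the problem and characterizes its cost. Section III treats teams of any size, and Section IV gives the approximation scheme. Section V proves the hardness results, and Section VI lists open problems.

## II. Problem Formulation and Steady-State Cost

### A. Persistent Tasks

There are $N$ robots and a finite set $Q$ of points. The closed path of robot $r$ is divided into $n_r$ *cells*, on each of which the set of covered points is constant. An *arc* is a run of at most $n_r$ cyclically consecutive cells.

Point $q$ has production rate $p(q)>0$. In cell $j$, robot $r$ consumes the field at $q$ at rate $c_{rj}(q)\ge0$, and it *covers* $q$ if this rate is positive. If robot $r$ is in cell $j_r(t)$ at time $t$, then

$$\dot Z(q,t)=p(q)-\sum_r c_{r,j_r(t)}(q)$$

while $Z(q,t)>0$. When $Z(q,t)=0$, the right side is replaced by its positive part.

We assume that each robot has, for each point, a cell in which it does not cover that point. This loses nothing, since $\min_jc_{rj}(q)$ can be subtracted from $p(q)$ and from that robot's rates. If the remaining production is not positive, the point is either never stable or always stable with zero cost.

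A point is *private* if exactly one robot ever covers it, and *shared* if several do. The *overlap* $k$ is the largest number of robots that ever cover one point.

A periodic position-feedback controller sets each robot's speed as a function of its own position. It affects the field only through the times $t_{rj}$ spent in the cells. The speed limits allow exactly the times in intervals $[a_{rj},b_{rj}]$, where $a_{rj}>0$. Define the period $T_r=\sum_jt_{rj}$, the frequency $f_r=1/T_r$, and the fractions $x_{rj}=t_{rj}/T_r$. The admissible controllers $v=(x,f)$ form the polytope

$$P=\Big\{(x,f):\ \sum_jx_{rj}=1,\quad a_{rj}f_r\le x_{rj}\le b_{rj}f_r\Big\}.$$

Restricting to the rectangular basis of [1] adds linear equations to $P$, and our proofs apply unchanged.

All data are rational, with total bit length $L$. We write $a_{\min}$, $p_{\min}$, $p_{\max}$ and $c_{\max}$ for the extreme values of the data, and $T_{\max}=\max_r\sum_jb_{rj}$. For real $z$, $\{z\}$ is the fractional part and $\|z\|$ is the distance to the nearest integer.

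**Definition II.1 (Local Task).** Let $0<\kappa\le1$. A task is *$\kappa$-local* if, for every $v\in P$, every shared point $q$ and every robot $r$, there is an arc on which $r$ does not cover $q$ and spends time at least $\kappa T_r$.

For example, suppose that each shared point is out of range along an unbroken fraction $\mu$ of each path, and that each robot's speeds differ by a factor of at most $R$. Then the task is $(\mu/R)$-local. Every task is $\kappa$-local for $\kappa=a_{\min}/T_{\max}$.

### B. Field Stability and Cost

Define

$$\mathcal H(q,v)=\sup\ \limsup_{t\to\infty}Z(q,t),\qquad \mathcal H(v)=\max_{q\in Q}\mathcal H(q,v),$$

where the supremum is over initial fields and initial robot positions. A controller is field stabilizing in the sense of [1] exactly when $\mathcal H(v)<\infty$. A task is *feasible* if such a controller exists.

**Problem II.2 (Minimum Steady-State Field).** Given a feasible task, find $v\in P$ whose cost is close to $\mathcal H^*=\inf_{v\in P}\mathcal H(v)$.

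Fix a point $q$ and omit it from the notation. Let $X_{rj}=x_{r1}+\dots+x_{rj}$ and $X_{r0}=0$. Let $c_r(\varphi)$ be the 1-periodic function equal to $c_{rj}$ on $[X_{r,j-1},X_{rj})$. The mean consumption rates and the *stability margin* are

$$\rho_r=\sum_jc_{rj}x_{rj},\qquad \delta=\sum_r\rho_r-p.$$

The *supply function* of robot $r$ is

$$g_r(u)=\min_\varphi\int_\varphi^{\varphi+u}c_r\quad(u\ge0),\qquad g_r(u)=0\quad(u<0).$$

It depends on $x$ but not on $f$. It is continuous and nondecreasing, and for $u\ge0$,

$$g_r(u+1)=g_r(u)+\rho_r,\qquad \rho_r\lfloor u\rfloor\le g_r(u)\le\rho_ru. \tag{1}$$

The last inequality follows by averaging over $\varphi$. For any positive vector $f$, with $T_r=1/f_r$, and any $\alpha\ge0$, put

$$\Phi_f^\alpha(s)=ps-\sum_rT_r\,g_r(sf_r-\alpha).$$

We abbreviate $\Phi_f^0$ to $\Phi$.

**Lemma II.3 (Steady-State Cost).** If $\delta\le0$, then $\mathcal H(q,v)=\infty$. If $\delta>0$, then

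$$\mathcal H(q,v)=\max_{s\ge0}\Phi(s). \tag{2}$$

If in addition $q$ is private to robot $r$, then

$$\mathcal H(q,v)=T_r\max_{\text{arcs }I}\ \sum_{j\in I}(p-c_{rj})x_{rj}. \tag{3}$$

Thus all relative positions are accounted for by the length $s$ of a single time window.

*Proof.* For initial phases $\varphi_r$, let $Y(t)=\int_0^t\big(p-\sum_rc_r(\varphi_r+\tau f_r)\big)d\tau$. The dynamics give

$$Z(t)=\max\Big\{Z(0)+Y(t),\ \max_{0\le s\le t}\big[Y(t)-Y(t-s)\big]\Big\}.$$

The function $Y(t)+\delta t$ is bounded. If $\delta\le0$, taking $Z(0)$ large makes $\limsup Z$ arbitrarily large.

If $\delta>0$, the first term tends to $-\infty$, and $Y(t)-Y(t-s)\le\Phi(s)$. This proves the upper bound in (2). The maximum exists because $\Phi(s)\to-\infty$.

Conversely, fix $s$ and choose each $\varphi_r$ to attain $g_r(sf_r)$, so that $Y(s)=\Phi(s)$. By Dirichlet's approximation theorem there are times $t_i\to\infty$ with $\|t_if_r\|\to0$ for all $r$. Then $Z(t_i+s)\ge Y(t_i+s)-Y(t_i)\to\Phi(s)$.

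For a private point, (2) is $T_r$ times the largest integral of $p-c_r$ over an interval. The endpoints can be taken at cell boundaries, and deleting a full lap increases the integral. This gives (3). ∎

If the frequencies are rationally independent, Kronecker's theorem shows in the same way that the value (2) is reached from every initial condition.

We have $\Phi(s)=ps$ for $s\le a_{\min}$. Together with (1), this gives

$$\mathcal H(q,v)\ge p\,a_{\min},\qquad \Phi(s)\le Nc_{\max}T_{\max}-\delta s. \tag{4}$$

**Remark II.4 (Resonance).** Let two robots with unit consumption rate cover a point during single stretches of $1/4$ and $3/4$ of their periods, and let $p\uparrow1$. If $T_1=T_2=1$, the cost (2) tends to $1/4$. If $T_1/T_2$ is irrational, it tends to $3(T_1+T_2)/16$, which is about $3/8$ for periods near 1. Hence knowing each period to a fixed relative accuracy does not determine the cost to that accuracy.

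## III. Speed Controllers for Teams of Any Size

In this section we estimate the cost by dividing production among the robots. A *split* at $q$ is a vector $\lambda$ with

$$0\le\lambda_r\le\rho_r,\qquad\sum_r\lambda_r=p.$$

These conditions are linear in $(x,\lambda)$. The *load* of the split is $W=\sum_r\lambda_rT_r$.

**Lemma III.1 (Load Bounds).** Suppose that $\delta>0$.

(i) Every split satisfies $\mathcal H(q,v)\le W$.

(ii) If the task is $\kappa$-local and $q$ is shared, some split satisfies $\lambda_rT_r\le\mathcal H(q,v)/\kappa$ for all $r$.

*Proof.* By (1), $T_rg_r(sf_r)\ge\lambda_r(s-T_r)$. Summing gives $\Phi(s)\le W$, which proves (i).

For (ii), number the robots so that $T_1\le\dots\le T_N$. In this order, assign to each robot as much of the remaining production as $\rho_r$ allows. Suppose $\lambda_r>0$, put $s=\kappa T_r$, and write

$$\Phi(s)=\sum_i\big[\lambda_is-T_ig_i(sf_i)\big].$$

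For $i<r$ we have $\lambda_i=\rho_i$, so the term is nonnegative by (1). For $i\ge r$ we have $sf_i\le\kappa$, so $g_i(sf_i)=0$ by locality. Hence $\Phi(s)\ge\kappa\lambda_rT_r$. ∎

For a given number $B>0$, consider the following LP in $(x,f)\in P$, a scalar $d$, and one split for each shared point:

$$\begin{aligned}
\text{maximize}\quad&d\\
\text{subject to}\quad&\delta(q)\ge d&&\forall q,\\
&\textstyle\sum_{j\in I}\big(p(q)-c_{rj}(q)\big)x_{rj}\le Bf_r&&\forall q\text{ private to }r,\ \forall\text{ arcs }I,\\
&\lambda_r(q)\le Bf_r/k&&\forall q\text{ shared},\ \forall r.
\end{aligned}\tag{5}$$

**Theorem III.2 (Approximation for Any Team Size).** Given a feasible $\kappa$-local task with overlap $k$, and $0<\epsilon\le1$, bisection on $B$ in (5) yields a controller $v$ with

$$\mathcal H(v)\le(1+\epsilon)\frac k\kappa\,\mathcal H^*.$$

The running time is polynomial in $L$ and $\log(1/\epsilon)$.

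*Proof.* Accept $B$ if (5) has a solution with $d>0$. Such a solution has cost at most $B$. For private points this follows from (3). For shared points it follows from Lemma III.1(i), since at most $k$ entries of a split are positive.

By (3) and Lemma III.1(ii), every $B>(k/\kappa)\mathcal H^*$ is accepted. Acceptance is monotone in $B$. No value below $p_{\min}a_{\min}$ is accepted, by (4), while any stabilizing controller shows that $kp_{\max}T_{\max}$ is accepted. Bisection between these values finds an accepted $B$ within a factor $1+\epsilon$ of the threshold. ∎

The program has $O(\sum_rn_r+k|Q|)$ variables, after omitting split entries that must be zero.

## IV. Near-Optimal Speed Controllers for Teams of Fixed Size

Our main result is Theorem IV.7. We first show that small timing errors change the cost only slightly. We then divide the controllers into classes within which all timing errors are small. Throughout this section the task is $\kappa$-local.

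### A. Sensitivity to Timing

A supply function can rise very steeply, so a small error in one phase can change $\Phi$ substantially. We compensate by shifting time so that all phases move slightly in the same direction.

**Lemma IV.1 (One-Sided Return).** For $0<\eta<1$ there is $\zeta=\zeta(N,\eta)\in(0,\eta]$ with the following property. For any periods $T_1\le\dots\le T_h$ with $h\le N$, some $\Delta\in(0,\eta T_h]$ satisfies $\{\Delta/T_r\}\in[\zeta,\eta]$ for all $r\le h$.

*Proof.* We construct a constant $\zeta_h(\eta)\le\eta$ for each $h$, and then take the minimum over $h\le N$. For $h=1$, use $\Delta=\eta T_1$ and $\zeta_1(\eta)=\eta$.

For $h>1$, let $\Delta'$ and $\zeta'=\zeta_{h-1}(\eta/2)$ be given by induction. Put $D=\lceil2/\zeta'\rceil$ and $\tau=\eta T_h/(2D^{h-1})$. Dirichlet's theorem gives an integer $1\le i\le D^{h-1}$ with $\|i\tau/T_r\|\le\zeta'/2$ for all $r<h$.

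Let $\Delta=\Delta'+i\tau$. Then $\{\Delta/T_r\}\in[\zeta'/2,\eta]$ for $r<h$, and $\Delta/T_h\in[\eta/(2D^{h-1}),\eta]$. Take $\zeta_h(\eta)$ to be the smaller of these two lower bounds. ∎

**Lemma IV.2 (Delayed Supply).** Let $q$ be shared with $\delta>0$, let $0<\eta<\kappa$, and let $\zeta=\zeta(N,\eta)$. For every split and every $s\ge0$,

$$\Phi_f^\zeta(s)\le\mathcal H(q,v)+\eta W.$$

*Proof.* Order the periods increasingly, and let $h$ be the number of robots with $sf_r>\kappa$. If $h=0$, then $\Phi_f^\zeta(s)=ps=\Phi(s)$, and we are done.

Otherwise take $\Delta$ from Lemma IV.1, so that $\Delta\le\eta T_h<s$. We claim that for every $r$,

$$g_r(sf_r-\zeta)\ge g_r\big((s-\Delta)f_r\big)+\lambda_r(\Delta f_r-\eta). \tag{6}$$

For $r\le h$, we have $sf_r-\zeta\ge(s-\Delta)f_r+\lfloor\Delta f_r\rfloor$ and $\lfloor\Delta f_r\rfloor\ge\Delta f_r-\eta$. Thus (6) follows from (1) and $\rho_r\ge\lambda_r$. For $r>h$, both supply values vanish by locality, and $\Delta f_r\le\eta$.

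Multiplying (6) by $T_r$ and summing gives $\Phi_f^\zeta(s)\le\Phi(s-\Delta)+\eta W$. ∎

Next we compare two frequency vectors while holding $x$ fixed. Call positive pairs $(s,f)$ and $(s',f')$ *$\xi$-close* if the ratios $s/s'$ and $f_r/f'_r$ all lie in $[1/(1+\xi),1+\xi]$, and $\|sf_r-s'f'_r\|\le\xi$ for all $r$.

**Lemma IV.3 (Close Windows).** Let $\xi\le1/20$ and $0\le\alpha\le1$. Fix $x$ and a split, with load $W=\sum_r\lambda_r/f_r$. If $(s,f)$ and $(s',f')$ are $\xi$-close and $\Phi_f^\alpha(s)\ge0$, then

$$\Phi_f^\alpha(s)\le\Phi_{f'}^{\alpha+\xi}(s')+16\xi W.$$

*Proof.* Put $u_r=sf_r$, $u'_r=s'f'_r$, $T'_r=1/f'_r$, and

$$\psi_r=\lambda_ru_r-g_r(u_r-\alpha),\qquad\psi'_r=\lambda_ru'_r-g_r(u'_r-\alpha-\xi).$$

The two values to be compared are $\sum_rT_r\psi_r$ and $\sum_rT'_r\psi'_r$.

Let $i_r=\lfloor\max(u_r-\alpha,0)\rfloor$. Then $u_r\le i_r+2$, so (1) gives $\psi_r\le2\lambda_r-(\rho_r-\lambda_r)i_r$. Since $\sum_rT_r\psi_r\ge0$, it follows that

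$$\sum_rT_r(\rho_r-\lambda_r)i_r\le2W,\qquad\sum_rT_r|\psi_r|\le4W. \tag{7}$$

Write $u'_r=u_r+\nu_r+z_r$ with $\nu_r\in\mathbb Z$ and $|z_r|\le\xi$. Closeness gives $|u'_r-u_r|\le3\xi u_r$, so $|\nu_r|\le\xi(3i_r+7)$. If $\nu_r\ne0$, this forces $i_r\ge5$. Hence in all cases $|\nu_r|\le5\xi i_r\le i_r$. By monotonicity and (1),

$$g_r(u'_r-\alpha-\xi)\le g_r(u_r-\alpha+\nu_r)=g_r(u_r-\alpha)+\rho_r\nu_r.$$

Therefore

$$\psi'_r\ge\psi_r-\xi\lambda_r-5\xi(\rho_r-\lambda_r)i_r.$$

Multiply by $T'_r$ and sum. Using $|T'_r-T_r|\le\xi T_r$ and (7), we obtain

$$\sum_rT'_r\psi'_r\ge\sum_rT_r\psi_r-4\xi W-11(1+\xi)\xi W\ge\sum_rT_r\psi_r-16\xi W.\qquad∎$$

To find close windows we use the following theorem of Håstad [14]. For every full-rank lattice in an $N$-dimensional Euclidean space and every point $z$, there is a nonzero vector $m$ of the dual lattice such that $\|m\cdot z\|/|m|$ is at least $1/(6N^2+1)$ times the distance from $z$ to the lattice.

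**Lemma IV.4 (Phase Matching).** Let $0<\omega<1$, $K=(6N^2+1)/\omega$, and $u,u'\in\mathbb R^N$. Suppose that

$$\|m\cdot(u'-u)\|\le\frac{\max(1,|m\cdot u|)}K\qquad\text{for all }m\in\mathbb Z^N\text{ with }0<|m|\le K.$$

Then some $\vartheta\in[1-\omega,1+\omega]$ satisfies $\|\vartheta u_r-u'_r\|\le\omega$ for all $r$.

*Proof.* Give $\mathbb R^N$ the Euclidean norm whose unit ball is the ellipsoid

$$E=\{\omega(y+y_0u):\ y\in\mathbb R^N,\ |y|^2+y_0^2\le1\}.$$

The dual norm is $|m|_*=\omega\sqrt{|m|^2+(m\cdot u)^2}$. Every nonzero integer vector $m$ satisfies $\|m\cdot(u'-u)\|\le|m|_*/(6N^2+1)$. For $|m|\le K$ this follows from the hypothesis, and otherwise the right side exceeds 1.

By Håstad's theorem, $u'-u\in\mathbb Z^N+E$. Take $\vartheta=1+\omega y_0$. ∎

### B. Frequency Regions and Patterns

The infimum $\mathcal H^*$ may be approached only as some stability margin tends to zero. The next result, proved in the Appendix, limits how small the margin needs to be.

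**Proposition IV.5 (Sufficient Stability Margin).** For fixed $N$ and $\epsilon>0$ there is a polynomial $\pi$ with the following property. Every feasible task has a controller $v\in P$ with $\mathcal H(v)\le(1+\epsilon)\mathcal H^*$ and $\delta(q)\ge\delta_0:=2^{-\pi(L)}$ for all $q$.

Fix $N$ and rational $\kappa,\epsilon\in(0,1]$, and define the constants

$$\eta=\frac{\epsilon\kappa}{13N},\quad\xi=\frac1{\lceil3/\zeta(N,\eta)\rceil},\quad\omega=\frac\xi4,\quad K=\frac{6N^2+1}\omega,\quad J=\frac2\xi.$$

Then $3\xi\le\zeta\le\eta$ and $\xi<1/20$. Put $S=T_{\max}\max(1,Nc_{\max}/\delta_0)$. By (4), if $\delta\ge\delta_0$, the maximum in (2) is attained in $[a_{\min},S]$.

**Regions.** Let $\beta=1/(4KS)$. Cut the real line at $0$ and at the points $\pm\beta(1+1/K)^i$ for $i=0,1,\dots$. For each $m\in\mathbb Z^N$ with $0<|m|\le K$, prescribe a closed interval between consecutive cuts that must contain $m\cdot f$. The resulting subset of $[1/T_{\max},1/a_{\min}]^N$, if nonempty, is a *region*.

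There are a constant number of vectors $m$, and polynomially many relevant intervals for each. Hence the regions are polynomially many polytopes, and they cover all admissible frequency vectors. In each region we find a rational representative $\hat f$ by linear programming, and we write $\hat T_r=1/\hat f_r$.

**Lemma IV.6 (Test Times).** For each region one can compute in polynomial time a finite set $\mathcal S$ such that, for every $f$ in the region:

(i) for every $s\in[a_{\min},S]$, there is $\hat s\in\mathcal S$ with $(s,f)$ and $(\hat s,\hat f)$ $\xi$-close;

(ii) for every $\hat s\in\mathcal S$, there is $s>0$ with $(s,f)$ and $(\hat s,\hat f)$ $\xi$-close.

*Proof.* Let $f$ and $f'$ lie in the region. Their coordinates exceed $\beta$, so $f_r/f'_r\le1+1/K\le1+\xi$. Also $|m\cdot(f'-f)|\le\max(\beta,|m\cdot f|/K)$ for $0<|m|\le K$. Thus for $0<s\le4S$, Lemma IV.4 applies to $u=sf$ and $u'=sf'$. It gives $\vartheta\in[1-\omega,1+\omega]$ with

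$$\|\vartheta sf_r-sf'_r\|\le\omega\quad\text{for all }r. \tag{8}$$

Cover $[a_{\min}/2,2S]$ by polynomially many intervals $[\sigma,(1+\omega)\sigma]\subset(0,4S]$. Divide $[0,1]^N$ into cubes of side $\omega$. For each interval and cube, decide whether some $\hat s$ in the interval has $\hat s\hat f$ in the cube modulo $\mathbb Z^N$. If so, put one such $\hat s$ in $\mathcal S$. Each test is a mixed-integer linear feasibility problem with $N$ integer variables. For fixed $N$, such problems are solvable in polynomial time [15].

For (i), apply (8) with $(\hat f,f)$ in place of $(f,f')$. Take the test time $\hat s$ belonging to the interval and cube of $\vartheta s$. The phases of $(s,f)$ and $(\hat s,\hat f)$ differ by at most $2\omega$, and

$$\frac1{1+\xi}\le\frac{1-\omega}{1+\omega}\le\frac{\hat s}s\le(1+\omega)^2\le1+\xi.$$

For (ii), apply (8) with $f'=\hat f$ at time $\hat s$, and take $s=\vartheta\hat s$. ∎

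**Patterns.** A *pattern* specifies, for each robot $r$ and each $l\in\{0,\dots,J-1\}$, a cell $j$ such that

$$X_{r,j-1}\le l/J\le X_{rj}.$$

These conditions are linear in $x$. There are at most $\prod_rn_r^J$ patterns, and every $x$ satisfies one of them. Within a pattern,

$$\int_0^{l/J}c_r=\sum_{i<j}c_{ri}x_{ri}+c_{rj}\big(l/J-X_{r,j-1}\big)$$

is affine in $x$. By periodicity, so is the integral between any two multiples of $1/J$. Define

$$\tilde g_r(u)=\min_{0\le l<J}\int_{l/J}^{(l+w)/J}c_r,\qquad w=\max(0,\lfloor uJ\rfloor-1).$$

For fixed $u$, this is a minimum of $J$ affine functions of $x$. Every interval of length $u$ contains $w$ consecutive grid intervals, and $w/J\ge u-\xi$. Therefore

$$g_r(u-\xi)\le\tilde g_r(u)\le g_r(u). \tag{9}$$

One pattern linearizes the supply at all points simultaneously. This is why the number of points does not enter the exponent of the running time.

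### C. Synthesis of a Near-Optimal Controller

For each region and pattern we form the following program. Its variables are $(x,f)\in P$, a scalar $B$, and one split for each shared point. The vector $f$ is confined to the region, and $x$ to the pattern. The quantities $p$, $c_{rj}$, $\delta$, $\tilde g_r$ and $\lambda_r$ refer to the point $q$.

$$\begin{aligned}
\text{minimize}\quad&B\\
\text{subject to}\quad&\delta\ge\delta_0&&\forall q,\\
&(1+\xi)\hat T_r\textstyle\sum_{j\in I}(p-c_{rj})x_{rj}\le B&&\forall q\text{ private to }r,\ \forall\text{ arcs }I,\\
&p\hat s-\textstyle\sum_r\hat T_r\,\tilde g_r(\hat s\hat f_r-\xi)+17\xi\sum_r\lambda_r\hat T_r\le B&&\forall q\text{ shared},\ \forall\hat s\in\mathcal S.
\end{aligned}\tag{10}$$

Replacing each value of $\tilde g_r$ by a variable bounded above by its $J$ affine functions turns (10) into an LP of polynomial size.

**Theorem IV.7 (Near-Minimal Multi-Robot Steady-State Field).** Fix $N$, $\kappa>0$ and $\epsilon>0$. There is a deterministic algorithm, with running time polynomial in $L$, that takes any feasible $\kappa$-local task with $N$ robots and returns a field stabilizing controller $v\in P$ with

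$$\mathcal H(v)\le(1+\epsilon)\,\mathcal H^*.$$

*Proof.* We may decrease $\kappa$ and $\epsilon$ to rationals in $(0,1]$. Solve (10) for every region and pattern, and return a solution with the smallest $B$. This takes polynomial time. Write $\hat W=\sum_r\lambda_r\hat T_r$, which is within a factor $1+\xi$ of $W$.

We first show that every feasible solution of (10) satisfies $\mathcal H(v)\le B$. For private points this follows from (3). For a shared point, choose $s\in[a_{\min},S]$ attaining (2), and take $\hat s$ from Lemma IV.6(i). Lemma IV.3 and (9) give

$$\mathcal H(q,v)=\Phi_f^0(s)\le\Phi_{\hat f}^\xi(\hat s)+16\xi W\le\Phi_{\hat f}^\xi(\hat s)+17\xi\hat W\le B.$$

Next, let $v\in P$ have all margins at least $\delta_0$, and choose a region and pattern containing it. We show that $v$ is feasible in (10) with $B=(1+\epsilon)\mathcal H(v)$. The private constraints hold because $(1+\xi)^2\le1+\epsilon$.

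At a shared point, use the split of Lemma III.1(ii), so that $W\le N\mathcal H(q,v)/\kappa$. By (9), the left side of the constraint for $\hat s$ is at most $\Phi_{\hat f}^{2\xi}(\hat s)+17\xi\hat W$. If $\Phi_{\hat f}^{2\xi}(\hat s)\ge0$, take $s$ from Lemma IV.6(ii). Since $3\xi\le\zeta$, Lemmas IV.3 and IV.2 give

$$\Phi_{\hat f}^{2\xi}(\hat s)\le\Phi_f^{3\xi}(s)+16\xi\hat W\le\mathcal H(q,v)+\eta W+16\xi\hat W.$$

The final bound also holds if $\Phi_{\hat f}^{2\xi}(\hat s)<0$. Hence the left side of the constraint is at most

$$\mathcal H(q,v)+\eta W+33\xi(1+\xi)W\le\mathcal H(q,v)+13\eta W\le(1+\epsilon)\mathcal H(q,v).$$

Applying this to the controller of Proposition IV.5 shows that the output has cost at most $(1+\epsilon)^2\mathcal H^*$. Running the algorithm with $\epsilon/3$ in place of $\epsilon$ completes the proof. ∎

## V. Limits on Efficient Synthesis

Theorem IV.7 fixes three parameters. We now show that each must be bounded, even when the other two are constant.

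**Theorem V.1 (Hardness).** Unless P = NP, the following hold for Problem II.2.

(i) For $N=2$, no polynomial-time algorithm achieves the factor $2^{\sqrt L}$.

(ii) For $N=2$ and $1/2$-local tasks, no algorithm achieves the factor $1+\epsilon$ in time polynomial in $L$ and $1/\epsilon$. In particular, $\mathcal H^*$ cannot be computed in polynomial time.

(iii) Fix $k\ge6$ and a rational $\kappa\in(0,1/k]$. For $\kappa$-local tasks with overlap at most $k$ and arbitrary $N$, no polynomial-time algorithm achieves the factor $k/(8\kappa)$.

The reductions use position-dependent footprints, as the model of [1] allows. The cells of each path can have equal length and constant speed limits, so the theorem also holds for the rectangular basis.

*Proof.* We use two kinds of points.

A *demand point* imposes a strict lower bound on a nonnegative weighted sum of fractions $x_{rj}$, through its condition $\delta>0$. When it is stable, its cost is at most $pT_{\max}$ by Lemma III.1(i). We scale all its rates down so that this is below the target cost of the reduction.

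A *gap point* is covered by each of a chosen set of robots everywhere except on one arc, at rate $2pT_{\max}/a_{\min}$. Each of these robots stabilizes it alone. If $G$ is the shortest time that any of them spends on its uncovered arc, the cost is exactly $pG$. Indeed, $\Phi(G)=pG$, and (3) applied to that robot alone gives the matching upper bound.

*Part (i).* Take a 3SAT formula with $n$ variables and three distinct variables in each clause. Each robot has a cell 0 of fixed duration $M=nR$, followed by cells $1,\dots,n$ with durations in $[1,R]$. Cell $j$ of robot 1 represents variable $j$, and cell $j$ of robot 2 represents its negation. Both periods lie in $[M,2M]$.

For each clause, a demand point requires the fractions of its three literal cells to sum to more than $R/(2M)$. This holds if one of the cells has duration $R$, so the task is feasible. Conversely, it forces one of them to have duration above $R/6$. Call such a cell *slow*. If the formula is unsatisfiable, every stabilizing controller has a variable with both cells slow. Otherwise we could make all slow literals true and satisfy the formula.

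For each $j$, add a gap point with $p=1$ that each robot leaves uncovered only in its cell $j$. Given a satisfying assignment, give true literals duration $R$ and false literals duration 1. The cost is then 1. If the formula is unsatisfiable, $\mathcal H^*\ge R/6$. Taking $R=12\cdot2^{n^d}$ with a sufficiently large constant $d$ makes $R/6>2^{\sqrt L}$.

*Part (ii).* Modify this construction by taking $R=18$ and $M=2n^2R(R+1)$. After each cell $j\ge1$, insert a spare cell with duration in $[1,R]$. The periods now lie in $[M,M+2nR]\subset[M,2M]$, so the clause points act as before.

For each robot and each $j$, add a demand point requiring the fractions of cell $j$ and its spare to sum to more than $(R+1)/(M+2nR)$. These demands hold if all these durations equal $R$. They also hold if every pair has total duration $R+1$. Conversely, they force each pair's total duration above

$$\frac{(R+1)M}{M+2nR}\ge R+1-\frac1n.$$

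Replace gap point $j$ by one that each robot leaves uncovered from the start of cell 0 to the end of cell $j$. Its production rate is $1/(G_j+1)$, where $G_j=M+(j-1)(R+1)$. No point is covered in cell 0, so the task is $1/2$-local.

A satisfying assignment, with each pair totaling $R+1$, gives cost 1. If the formula is unsatisfiable, then for some $j$ both uncovered times exceed $G_j-1+R/6=G_j+2$. Hence $\mathcal H^*\ge1+1/(2M)$. Since $M=684n^2$, this proves (ii).

*Part (iii).* Dinur, Guruswami, Khot and Regev [17] prove a hardness gap arbitrarily close to $k-1$ for vertex cover in $k$-uniform hypergraphs. In particular, given such a hypergraph on $n$ vertices and an integer $1\le V\le n$, it is NP-hard to distinguish the existence of a cover of size at most $V$ from all covers having size at least $kV/2$.

Use $2n+1$ robots with two cells each. The first cell has duration 1, and the second has duration in $[\kappa/(1-\kappa),(1-\kappa)/\kappa]$. The fraction spent in the first cell ranges over $[\kappa,1-\kappa]$. Denote these fractions by $y_1,\dots,y_n$, one for each vertex, and $z_0,\dots,z_n$. Demand points impose

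$$z_r+(1-z_{r-1})+\frac{1-y_r}{2n}>1+\frac{1-\kappa}{2n}\quad(1\le r\le n),\qquad1-z_n>1-\kappa-\frac V{2n}.$$

These say that $z_r>z_{r-1}+(y_r-\kappa)/(2n)$ and $z_n<\kappa+V/(2n)$. Since $\kappa+1/2\le1-\kappa$, they can be met exactly when $\sum_r(y_r-\kappa)<V$.

For each hyperedge, add a gap point with $p=1$ that is covered by its $k$ vertex robots in their first cells. Its cost is the minimum of $1/y_r-1$ over the hyperedge. The task is feasible, $\kappa$-local, and has overlap at most $k$.

Given a cover of size at most $V$, set $y_r=1-\kappa$ on the cover and $y_r=\kappa$ elsewhere. The cost is $\kappa/(1-\kappa)$.

On the other hand, under any stabilizing controller fewer than $kV/2$ vertices have $y_r\ge\kappa+2/k$. If no cover is that small, some hyperedge has all $y_r<3/k$. Its cost exceeds $k/3-1\ge k/6$. The ratio between the two cases is at least $k(1-\kappa)/(6\kappa)>k/(8\kappa)$.

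In all three parts the costs of the gap points are explicit. The hardness therefore applies both to estimating $\mathcal H^*$ and to finding a controller. ∎

## VI. Conclusions and Open Problems

For a fixed number of robots and fixed locality $\kappa$, the single-robot optimality theorem of [1] extends to teams with an arbitrarily small relative loss. Unless P = NP, no efficiently solvable linear or convex formulation can remove this loss, even for two robots. For large teams with $k\ge6$ and $\kappa\le1/k$, the best polynomial-time factor is of order $k/\kappa$ under the same assumption.

Several questions remain.

- **Running time.** Can the exponent in Theorem IV.7 be made polynomial in $N$, $1/\kappa$ and $1/\epsilon$?
- **Geometry.** Does Theorem V.1 remain true when all footprints are disks of one radius?
- **Coordination.** Robots that maintain chosen relative positions can do better than the controllers considered here. Our guarantees make no comparison with such teams.

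## Appendix: Sufficient Stability Margin

Ordinary rounding of a controller could destroy a useful resonance. We instead round it so that the relative sizes of all near-resonances and stability margins are preserved.

*Proof of Proposition IV.5.* Choose $v=(x,f)\in P$ with $\mathcal H(v)\le(1+\epsilon/2)\mathcal H^*$. For each point, write

$$\Phi(s)=A(sf,v)-\delta s,\qquad A(u,v)=\sum_rT_r\big(\rho_ru_r-g_r(u_r)\big).$$

By (1), $A$ is 1-periodic in each $u_r\ge0$. There is a number $\Lambda\ge1$ of polynomial bit length such that, for all points and all $v,v'\in P$,

$$0\le A\le\Lambda,\qquad|A(u,v)-A(u',v')|\le\Lambda\Big(\max_r\|u_r-u'_r\|+|v-v'|_\infty\Big). \tag{11}$$

Indeed, $\rho_ru-g_r(u)$ lies in $[0,c_{\max}]$ and is $c_{\max}$-Lipschitz. Changing each fraction by at most $d$ changes $c_r$ by at most $n_r^2c_{\max}d$ in $L^1[0,1]$. Finally, $|T_r-T'_r|\le T_{\max}^2|f_r-f'_r|$.

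In this proof, let $1/\omega$ be an integer of polynomial bit length with

$$5\Lambda\omega\le\min(1,\ \epsilon p_{\min}a_{\min}/2),$$

and put $K=(6N^2+1)/\omega$. Let $\mathcal L$ consist of the following affine functions of a controller: the margins $\delta(q)$, and the functions $m\cdot f$ for $m\in\mathbb Z^N$ with $0<|m|\le K$.

*Rounding.* Consider the vectors $v'=(x',f')$ that give the same sign (positive, zero or negative) as $v$ to each of these affine functions:

- the functions defining $P$;
- each coordinate minus each multiple of $\omega$ in $[0,2+1/a_{\min}]$;
- $K^2\ell-i\ell_0$, for $\ell,\ell_0\in\mathcal L$ and integers $|i|\le K^4$.

These vectors form the relative interior of a nonempty polytope. Each defining function has polynomial bit length, so by Cramer's rule the vertices do too. Let $v'$ be the barycenter of a maximal affinely independent set of vertices. Then $v'$ lies in the relative interior and has polynomial bit length.

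It follows that $v'\in P$ and $|v-v'|_\infty\le\omega$. Every function in $\mathcal L$ keeps its sign. Thus the margins of $v'$ are positive rationals of polynomial bit length, and they are at least $2^{-\pi(L)}$ for a suitable polynomial $\pi$. Moreover, whenever $\ell_0(v')\ne0$, the ratios $\ell(v)/\ell_0(v)$ and $\ell(v')/\ell_0(v')$ compare in the same way with every multiple of $K^{-2}$ in $[-K^2,K^2]$.

*Matching time scales.* We claim that for every $s'\ge0$ there is $s\ge0$ such that each $\ell\in\mathcal L$ satisfies

$$|s\ell(v)-s'\ell(v')|\le1/K\quad\text{or}\quad\min\big(|s\ell(v)|,|s'\ell(v')|\big)\ge K. \tag{12}$$

If all $|s'\ell(v')|\le1/K$, take $s=0$. Otherwise, let $y=|s'\ell_0(v')|$ be the smallest of these values that exceeds $1/K$, and put $s=\min(y,K)/|\ell_0(v)|$.

Suppose $y\le K$, so that $s\ell_0(v)=s'\ell_0(v')$. If $|\ell(v')/\ell_0(v')|\le K^2$, the two ratios differ by at most $K^{-2}$, which gives the first alternative. Otherwise both ratios exceed $K^2$ in absolute value, which gives the second.

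Suppose $y>K$. If $|s'\ell(v')|>1/K$, both ratios are at least 1 in absolute value, which gives the second alternative. Otherwise both are at most $K^{-2}$ in absolute value. Then $s\ell(v)$ and $s'\ell(v')$ have the same sign and absolute value at most $1/K$, which gives the first. This proves (12).

*Comparing costs.* Fix a point $q$, with margins $\delta$ under $v$ and $\delta'$ under $v'$. Let $s'$ attain (2) for $v'$, and choose $s$ as in (12). Then Lemma IV.4 applies to $u=sf$ and $u'=s'f'$. It gives $\vartheta\in[1-\omega,1+\omega]$ with $\|\vartheta sf_r-s'f'_r\|\le\omega$ for all $r$.

Since $\mathcal H(q,v')\ge0$, we have $s'\delta'\le\Lambda<K$. Hence the first alternative in (12) holds for this margin, and

$$\vartheta s\delta\le(1+\omega)(s'\delta'+\omega)\le s'\delta'+3\Lambda\omega.$$

Together with (11), this yields

$$\mathcal H(q,v)\ge A(\vartheta sf,v)-\vartheta s\delta\ge\mathcal H(q,v')-5\Lambda\omega.$$

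By (4), $5\Lambda\omega\le\epsilon\mathcal H^*/2$. Therefore $\mathcal H(v')\le(1+\epsilon)\mathcal H^*$. ∎
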